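\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\opt}{\mathit{OPT}}

\title{An Unbounded Lower Bound for Truthful and Envy-Free Makespan Approximation on Related Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider makespan minimization on $m$ related machines whose speeds are private, by mechanisms that are both truthful and envy-free. Fleischer and Wang proved a lower bound of $2-1/m$ for such mechanisms when they are also deterministic, individually rational, and anonymous. We remove these three assumptions and obtain a bound that grows with $m$. Our results are the following.
\begin{enumerate}
\item Every truthful and envy-free mechanism has approximation ratio at least $(1-o(1))\ln m/\ln\ln m$. This holds for randomized mechanisms with both properties required only in expectation, for identical jobs, and for speeds in a known interval whose endpoints differ by a factor of $m^5$. It also holds if the mechanism may pad the schedule with dummy jobs.
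\item There is a deterministic truthful and envy-free mechanism with ratio $3\lceil\sqrt m\,\rceil$. The VCG mechanism has ratio $m$.
\item If padding is allowed, there is a deterministic truthful and envy-free mechanism with ratio $O(\log^2m)$.
\end{enumerate}
The two mechanisms are not individually rational as given. They can be made so when the speeds lie in a known bounded interval.
\end{abstract}

\setlength{\parskip}{0.3\baselineskip}

\section{Introduction}
In the problem $Q||C_{\max}$, a scheduler divides indivisible jobs among $m$ machines and wants the last machine to finish as early as possible. Machine $i$ needs time $t_i$ per unit of job length, and only the machine knows $t_i$. As in~\cite{fw}, we call $t_i$ its \emph{speed}, so small values mean fast machines. A mechanism collects a bid from each machine and returns a schedule and payments. A machine's utility is its payment less its running time. Four properties of mechanisms appear in this paper.

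\begin{description}
\item[Truthful] Whatever the others bid, no machine gains by misreporting its speed.
\item[Envy-free] No machine would rather have the jobs and payment of another machine.
\item[Individually rational] A machine that bids its speed never has negative utility.
\item[Anonymous] The workload and payment of a machine whose bid is not tied do not depend on how the machines are numbered.
\end{description}

Either of the first two properties can be had with a makespan arbitrarily close to optimal~\cite{at,ck,mu}. The VCG mechanism has all four~\cite{cap}, but it puts every job on a fastest machine and its approximation ratio is $m$. Fleischer and Wang~\cite{fw} showed that a deterministic mechanism with all four properties has ratio at least $2-1/m$. They asked whether VCG is the best truthful and envy-free mechanism.

Their proof depends on individual rationality, and on speeds being unbounded: the hard instance is scaled by a factor that is read off from the mechanism's payments. If speeds lie in a known bounded interval, individual rationality is no constraint at all, since it can be obtained by adding one constant to all payments (Lemma~\ref{lem:bounded}). So the theorem of~\cite{fw} leaves open whether truthfulness and envy-freeness conflict with a good makespan by themselves. On two machines they do not, as Appendix~\ref{app:two} shows. We prove that on many machines they do.

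\paragraph{Our Results.}
\begin{enumerate}
\item Every truthful and envy-free mechanism has ratio at least $(1-o(1))\ln m/\ln\ln m$ (Section~\ref{sec:lower}). The mechanism may be randomized and need not be individually rational or anonymous. It may also \emph{pad} the schedule, that is, give machines dummy jobs. The proof uses identical jobs and speeds within a factor $m^5$ of one another. The improvement on $2-1/m$ is asymptotic: our explicit bound exceeds $2$ for $m\ge10^6$.
\item A deterministic, anonymous, polynomial-time mechanism without padding is truthful, envy-free, and $3\lceil\sqrt m\,\rceil$-approximate (Section~\ref{sec:sqrt}). So VCG is not the best truthful and envy-free mechanism once $m\ge13$.
\item With padding, a deterministic truthful and envy-free mechanism is $O(\log^2m)$-approximate (Section~\ref{sec:pad}). In the generality in which we prove the lower bound, the optimal ratio is therefore polylogarithmic.
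\end{enumerate}
Both mechanisms charge fees to some machines. They can be made individually rational on any known bounded interval of speeds, but we make no such claim for unbounded speeds.

\paragraph{Related Work.}
The closest earlier work is~\cite{fw}, and we know of no published lower bound for this problem that grows without limit in $m$. Cohen et al.~\cite{interplay} characterize the allocations that admit truthful and envy-free payments by the absence of negative cycles in a graph with one arc for each constraint. Our lower bound is a walk in their graph. One step of the walk uses a very fast machine to change the other bids cheaply, which adapts the chain of bid vectors in~\cite[Section 3]{fw}. The basic rule in Section~\ref{sec:pad} is a variant of Moulin's rule of sharing equally among the largest willing group~\cite{moulin}.

On unrelated machines, envy-freeness alone forces a ratio of $\Omega(\log m/\log\log m)$~\cite{efm}, and deterministic truthfulness alone forces a ratio of $m$~\cite{ckk}. Neither bound applies to related machines. Feldman et al.~\cite{fgnp} obtain ratio $3/2$ on unrelated machines with known costs by weakening envy-freeness to proportionality. For revenue in digital goods auctions, Goldberg and Hartline~\cite{gh} show that truthfulness and envy-freeness together rule out a constant ratio.

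\section{Preliminaries}
The jobs have public lengths $l_1\ge\dots\ge l_n>0$ with sum $L$, and $m\ge2$. Bids are positive. On bid vector $b$, a mechanism gives machine $i$ jobs of total length $w_i(b)$, its \emph{workload}, and a payment $p_i(b)$, which may be negative. Let $\opt(b)$ be the least makespan for speeds $b$. The mechanism is \emph{$c$-approximate} if its makespan $\max_ib_iw_i(b)$ is always at most $c\cdot\opt(b)$.

A mechanism \emph{with padding} may add dummy jobs of any lengths. They count toward workloads and the makespan, but not toward $\opt$. For a randomized mechanism, $w_i$ and $p_i$ denote expectations, assumed finite, and the approximation guarantee concerns the expected makespan. In all cases a $c$-approximate mechanism satisfies
\begin{equation}\label{eq:basic}
\sum_iw_i(b)\ge L,\qquad 0\le b_iw_i(b)\le c\cdot\opt(b).
\end{equation}

We rank the machines by increasing bid, breaking ties by index, and write $b_{(j)}$ for the bid of rank $j$. The machine of rank $1$ is the \emph{leader}. We put $S(b)=\sum_i1/b_i$ and $H_k=\sum_{j\le k}1/j$.

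\subsubsection*{Truthfulness and envy-freeness in terms of losses}
The \emph{loss} of machine $i$ is $K_i(b)=b_iw_i(b)-p_i(b)$. Truthfulness and envy-freeness say, respectively, that for all $b,i,j,x$,
\begin{align}
K_i(x,b_{-i})&\le K_i(b)+(x-b_i)\,w_i(b),\tag{T}\label{T}\\
K_j(b)&\le K_i(b)+(b_j-b_i)\,w_i(b).\tag{E}\label{E}
\end{align}
Individual rationality says that $K_i(b)\le0$. We use the standard characterization of truthfulness.

\begin{lemma}[\cite{at,myerson}]\label{lem:myerson}
Let the bids range over an interval. Then \eqref{T} holds if and only if, for all $i$ and $b_{-i}$, the workload $w_i(\cdot,b_{-i})$ is nonincreasing and
$K_i(y,b_{-i})-K_i(x,b_{-i})=\int_x^yw_i(s,b_{-i})\,ds$ for all $x,y$.
\end{lemma}

A \emph{state} is a pair $(b,i)$ of a bid vector and a \emph{current} machine. Its \emph{value} is $K_i(b)$. There are two kinds of moves between states: the current machine can \emph{rebid}, or it can \emph{hand over}, making another machine current. By \eqref{T} and \eqref{E}, a move raises the value by at most the old current workload times the signed change in the current bid.

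\begin{lemma}\label{lem:bounded}
Suppose that a truthful and envy-free mechanism has bounded workloads and that bids lie in a bounded interval. Then its losses are bounded. Adding a large enough constant to all payments makes it individually rational and preserves \eqref{T} and \eqref{E}.
\end{lemma}
\begin{proof}
Any state can be reached from any other in at most $2m+1$ moves, and each move raises the value by a bounded amount. The added constant cancels in \eqref{T} and \eqref{E}.
\end{proof}

\subsubsection*{Combining mechanisms}
A \emph{scheme} is a pair $(w,p)$ with $w\ge0$ that satisfies \eqref{T} and \eqref{E}. Its workloads need not come from a schedule. The \emph{minimum} of finitely many schemes gives each machine, at each $b$, its workload and payment from a scheme in which its loss is least.

\begin{lemma}\label{lem:closure}
Nonnegative linear combinations, convergent integrals with nonnegative weights, and minima of schemes are schemes.
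\end{lemma}
\begin{proof}
The inequalities are linear in $(w,p)$. For a minimum, consider the scheme that machine $i$ takes at $b$. The right sides of \eqref{T} and \eqref{E} equal those of that scheme, and the left sides are no larger.
\end{proof}

\section{Lower Bound without Individual Rationality}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $m\ge32$ and $H=H_{\lfloor m/2\rfloor}$. Consider $m^2$ identical jobs and bids in $D=[m^{-4},m]$. Every truthful, envy-free, $c$-approximate mechanism, possibly randomized and with padding, has
$$c~\ge~\Bigl(1-\frac2m\Bigr)\frac{H}{4+\ln(1+H)}~=~(1-o(1))\frac{\ln m}{\ln\ln m}.$$
\end{theorem}

The idea is to take half of the machines with bids $1,2,\dots,\lfloor m/2\rfloor$. Handing over from the slowest of them down to the fastest lowers the value by almost the total work. To get back up, we raise the bids of the other half together. While that group is fast it keeps $\opt$ small, so its workloads are small, and the climb costs only about $(c/H)\ln H$ times the total work. If $c$ is too small, repeating this round drives the value to $-\infty$.

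Fix a mechanism as in the theorem and scale the jobs so that $L=1$. Put $\delta=m^{-4}$ and $C=c(1+1/m)^2$. In time $T$, machine $i$ can finish $\lfloor m^2T/b_i\rfloor$ jobs, so all machines together can finish at least $m^2TS(b)-m$. Hence $\opt(b)\le(1+1/m)/S(b)$, and \eqref{eq:basic} gives
\begin{equation}\label{eq:cap}
w_i(b)~\le~\frac{c(1+1/m)}{b_iS(b)}~\le~\frac{C}{b_iS(b)}~\le~C\,\frac{b_{(1)}}{b_i}~\le~C.
\end{equation}

The difficulty is to move a group for the price of moving one machine. A move changes only one bid, and workloads may depend discontinuously on the bids. The next two lemmas deal with this. The first shows that one machine can pass another at a cost that is arbitrarily small relative to the length of the step.

\begin{lemma}\label{lem:pass}
Let machines $i\ne j$ both bid $x$ in $b$. Let $s\in\{1,-1\}$ satisfy $x+s\delta\in D$, and let $r\ge1$ be an integer. There is $\varepsilon\in[2^{-r}\delta,\delta/2]$ such that the vector $b'=(x+s\varepsilon,b_{-i})$ satisfies
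$$K_j(b')\le K_i(b)+2C\varepsilon/r.$$
\end{lemma}
\begin{proof}
For $0\le t\le\delta$ let $\psi(t)=K_i(x+st,b_{-i})$, and for $t>0$ let $\phi(t)=(\psi(t)-\psi(0))/t$. For any $\varepsilon\in(0,\delta/2]$, inequalities \eqref{E} and \eqref{T} at $b'$ give
$$K_j(b')\le\psi(\varepsilon)-s\varepsilon w_i(b'),\qquad \psi(2\varepsilon)\le\psi(\varepsilon)+s\varepsilon w_i(b').$$
Adding them,
$$K_j(b')\le2\psi(\varepsilon)-\psi(2\varepsilon)=K_i(b)+2\varepsilon\bigl(\phi(\varepsilon)-\phi(2\varepsilon)\bigr).$$
By Lemma~\ref{lem:myerson} and \eqref{eq:cap}, $s\phi$ takes values in $[0,C]$. The differences $\phi(\varepsilon)-\phi(2\varepsilon)$ for $\varepsilon=\delta/2,\delta/4,\dots,2^{-r}\delta$ sum to $\phi(2^{-r}\delta)-\phi(\delta)\le C$. So one of them is at most $C/r$.
\end{proof}

\begin{lemma}\label{lem:group}
Let $A$ be a set of at least two machines that all bid $x$ in $b$. Let $i\in A$ and $\gamma>0$. Below, $b'$ ranges over vectors in $D^m$ that agree with $b$ outside $A$.
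\begin{enumerate}[(a)]
\item Let $y>x$ with $y+\delta\in D$, and let $f$ be continuous on $[x,y]$. Suppose that $w_j(b')\le f(\tau)$ whenever $j\in A$ bids $\tau\in[x,y]$ and all bids of $A$ lie in $[\tau,\tau+\delta]$. Then there is a state $(b',j)$ with $j\in A$, $b'_j=y$, all bids of $A$ in $[y,y+\delta]$, and
$$K_j(b')\le K_i(b)+\int_x^yf(\tau)\,d\tau+\gamma.$$
\item Let $y<x$ with $y-\delta\in D$. Then there is a state $(b',j)$ with $j\in A$, all bids of $A$ in $[y-\delta,y]$, and $K_j(b')\le K_i(b)+\gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix an integer $r\ge2Cm^2/\gamma$. For (a), we keep the invariant that the current machine is in $A$, its bid $\tau$ is in $[x,y]$, and all bids of $A$ lie in $[\tau,\tau+\delta]$. Start at $(b,i)$ and repeat the following.

Let $\tau'$ be the lowest bid of the other members of $A$. Raise the current bid to $\min\{\tau',y\}$. The invariant holds at every intermediate bid, so by Lemma~\ref{lem:myerson} the value rises by at most the integral of $f$ over the interval traversed. Stop if the current bid is now $y$. Otherwise it is tied with that of another member $j$. Apply Lemma~\ref{lem:pass} with $s=1$: the current machine moves to $\tau'+\varepsilon$, and $j$ becomes current with bid $\tau'$. The invariant still holds.

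Each use of Lemma~\ref{lem:pass} adds $\varepsilon\ge2^{-r}\delta$ to the sum of the bids. This sum never decreases and stays in $[0,m^2]$. So the process stops, and the uses of Lemma~\ref{lem:pass} raise the value by at most $2Cm^2/r\le\gamma$ in total. The intervals traversed by the current bid partition $[x,y]$. This proves (a).

For (b), run the mirror image of the process with $s=-1$, keeping all bids of $A$ in $[\tau-\delta,\tau]$. Lowering the current bid never raises the value, because workloads are nonnegative. Only the term $\gamma$ remains.
\end{proof}

\noindent\textit{Proof of Theorem~\ref{thm:lower}.}
Call a state $(b,i)$ \emph{parked} if some machine $a\ne i$ bids at most $2\delta$ and every machine other than $a$ bids at least $1/m$.

\begin{claim}\label{cl:round}
For every parked state, of value $V$ say, there is a parked state of value at most
$$V+\frac CH\bigl(4+\ln(1+H)\bigr)-1.$$
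\end{claim}
\begin{proof}
Let $N=\lfloor m/2\rfloor$. Choose $N$ machines other than $a$ and call them $1,\dots,N$. Let $A$ be the set of remaining machines, so $a\in A$ and $N\le|A|\le2N$. We proceed in four steps.

\emph{Step 1: reset the bids.} As long as $a$ bids at most $2\delta$ and the others bid at least $1/m$, every machine other than $a$ has workload at most $2Cm^{-3}$ by \eqref{eq:cap}. A move made by such a machine raises the value by at most $2Cm^{-2}$. With at most $2m$ such moves, we set the bid of machine $j$ to $j$ for each $j\le N$, and all bids in $A\setminus\{a\}$ to $1/m$. We then hand over to $a$, which does not raise the value since $a$ has the lowest bid. Finally $a$ rebids to $1/m$. The step raises the value by at most $4C/m+C/m$.

\emph{Step 2: raise the group $A$.} If all bids of $A$ lie in $[\tau,\tau+\delta]$ with $\tau\ge1/m$, then
$$S\ge H+\frac N{\tau+\delta}\ge\frac{H+N/\tau}{1+1/m}.$$
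By the first inequality of \eqref{eq:cap}, a member of $A$ bidding $\tau$ then has workload at most $f(\tau)=C/(\tau H+N)$. Apply Lemma~\ref{lem:group}(a) with $x=1/m$, $y=N$ and $\gamma=C/m$. The value rises by at most
$$\int_0^N\frac{C\,d\tau}{\tau H+N}+\frac Cm=\frac CH\ln(1+H)+\frac Cm.$$
Let $b^*$ be the resulting vector. All members of $A$ bid at least $N$ in it, and the current machine bids exactly $N$.

\emph{Step 3: descend.} Hand over to machine $N$, which has the same bid. Then hand over to $N-1,N-2,\dots,2$ in turn, and let machine $2$ rebid to $1$. The move made by machine $j\in\{2,\dots,N\}$ starts at $b^*$ and lowers the current bid by $1$, so it lowers the value by at least $w_j(b^*)$. Since $S(b^*)\ge H$, inequalities \eqref{eq:basic} and \eqref{eq:cap} show that the total decrease is at least
$$\sum_{j=2}^Nw_j(b^*)~\ge~1-w_1(b^*)-\sum_{j\in A}w_j(b^*)~\ge~1-\frac CH-\frac{|A|\,C}{NH}~\ge~1-\frac{3C}H.$$

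\emph{Step 4: park.} Machines $1$ and $2$ now both bid $1$. Apply Lemma~\ref{lem:group}(b) to this pair with $y=2\delta$ and $\gamma=C/m$. Then let the current machine rebid to $1/m$. The value rises by at most $2C/m$. The new state is parked, with the other machine of the pair in the role of $a$.

Altogether the value rises by at most $(C/H)(3+\ln(1+H))+8C/m-1$. As $H_N/N\le H_{16}/16<1/4$, we have $8/m\le1/H$, and the claim follows.
\end{proof}

Parked states exist, and their values are bounded below by Lemma~\ref{lem:bounded}. Since Claim~\ref{cl:round} can be applied any number of times, $(C/H)(4+\ln(1+H))\ge1$. The theorem follows from $c=C(1+1/m)^{-2}\ge C(1-2/m)$. \hfill$\qed$

\section{Improving on the VCG Mechanism}\label{sec:sqrt}

\begin{theorem}\label{thm:sqrt}
For arbitrary jobs and positive bids, there is a deterministic, anonymous, polynomial-time mechanism without padding that is truthful, envy-free, and $3\lceil\sqrt m\,\rceil$-approximate. On a known bounded interval of bids it can also be made individually rational.
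\end{theorem}
\begin{proof}
Let $k=\lceil\sqrt m\,\rceil$. Without looking at the bids, split the jobs into $k$ bundles by adding each job in turn to a lightest bundle. The bundle lengths, sorted as $B_1\ge\dots\ge B_k$, are at most $L/k+l_1$. Put $B_j=0$ for $j>k$. Bundle $j$ goes to the machine of rank $j$ if $b_{(j)}\le kb_{(1)}$, and to the leader otherwise.

\emph{Makespan.} We have $\opt\ge L/S(b)$ and $\opt\ge b_{(1)}l_1$. If $j\le k$ and $b_{(j)}\le kb_{(1)}$, then $b_{(j)}S(b)\le k^2+m\le2k^2$. So
$$b_{(j)}B_j\le b_{(j)}L/k+kb_{(1)}l_1\le3k\cdot\opt.$$
This covers every working machine, except a leader that receives extra bundles. In that case $b_{(k)}>kb_{(1)}$, so $b_{(1)}S(b)\le k+m/k\le2k$ and $b_{(1)}L\le2k\cdot\opt$.

\emph{Payments.} We write the allocation as a sum of schemes and apply Lemma~\ref{lem:closure}. The first scheme gives workload $B_j$ to rank $j$ if $b_{(j)}\le kb_{(1)}$, and $0$ otherwise. This workload is nonincreasing in the machine's own bid. Define
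$$a_b(s)=B_{1+|\{j\,:\,b_j<s\}|}\cdot\mathbf 1[s\le kb_{(1)}],\qquad K_i(b)=\int_0^{b_i}a_b(s)\,ds.$$
For all but finitely many $s<b_i$, the number $a_b(s)$ is the workload that machine $i$ would get by bidding $s$. So \eqref{T} holds by Lemma~\ref{lem:myerson}. Also $a_b(s)\ge w_i(b)$ for $s<b_i$ and $a_b(s)\le w_i(b)$ for $s>b_i$. Hence $K_j(b)-K_i(b)=\int_{b_i}^{b_j}a_b\le(b_j-b_i)w_i(b)$, which is \eqref{E}.

There is one more scheme for each $j\in\{2,\dots,k\}$. If $b_{(j)}>kb_{(1)}$, it gives the leader workload $B_j$ and pays it $\min\{b_{(2)},b_{(j)}/k\}$ per unit. All other workloads and payments are zero. Against sorted bids $v_1\le\dots\le v_{m-1}$, a machine gets this work when it bids below $\min\{v_1,v_{j-1}/k\}$, and not when it bids above. This threshold is its price per unit, so the scheme is truthful. The price lies between $b_{(1)}$ and $b_{(2)}$, so the scheme is envy-free.

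Workloads and payments depend only on a machine's rank and the sorted bids, which gives anonymity. The last statement follows from Lemma~\ref{lem:bounded}.
\end{proof}

\section{Mechanisms with Padding}\label{sec:pad}
Theorem~\ref{thm:lower} uses the schedule only through \eqref{eq:basic}. We now show that no argument of this kind can give more than $O(\log^2m)$.

\begin{theorem}\label{thm:pad}
For arbitrary jobs and positive bids, there is a deterministic mechanism with padding that is truthful, envy-free, and $48H_m\log_2(2m)$-approximate. On a known bounded interval of bids it can also be made individually rational.
\end{theorem}

For $1\le k\le m$, let $z_k=b_{(k)}/k$ and $\mu_k=\min_{j\le k}z_j$. Thus $z_k$ is the time in which the $k$ fastest machines finish one unit of work split equally. Put
$$\eta=\frac1{\log_2(2m)}\le\frac12,\qquad\Lambda=\frac1{\eta(1-\eta)}\le2\log_2(2m).$$
We build, in three lemmas, a scheme that places a constant amount of work on the $k$ fastest machines in time $O(\Lambda\mu_k)$.

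For $R>0$, let $\kappa_k(R)$ be the largest $j\le k$ with $z_j\le R$, or $0$ if there is none. In the rule $Q^{R,k}$, the machines of rank at most $\kappa=\kappa_k(R)$ get workload $1/\kappa$ and no payment. All others get no work and pay the fee $\min\{R,z_k\}$.

\begin{lemma}\label{lem:share}
$Q^{R,k}$ is a scheme. Every loss in it is at most $\min\{R,z_k\}$, with equality for ranks above $k$. A machine $i$ of rank at most $k$ has loss $\min\{R,b_i/\kappa_k(R)\}$, where $b_i/0=\infty$.
\end{lemma}
\begin{proof}
If $\kappa=0$, everyone pays $R$. If $\kappa=k$, the fee is $z_\kappa$. If $0<\kappa<k$, the fee is $R$ and $z_\kappa\le R<z_{\kappa+1}$. So whenever $\kappa>0$, the fee is at least $b_i/\kappa$ for working machines and at most $b_i/\kappa$ for idle ones. This gives \eqref{E} and the statements about losses.

For \eqref{T}, let a machine bid $x$ against $v_1\le\dots\le v_{m-1}$, and put $v_0=0$ and $v_m=\infty$. Then $b_{(j)}=\max\{v_{j-1},\min\{x,v_j\}\}$. Let $q$ be the largest $j\le k$ with $v_{j-1}\le Rj$, and let $\theta=\min\{Rq,v_q\}$. Neither depends on $x$, and always $\kappa\le q$.

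If the machine works, then $x\le R\kappa\le Rq$. Hence $b_{(q)}\le Rq$, so $\kappa=q$ and $x\le\theta$. Conversely, if $x<\theta$, then $\kappa=q$ and the machine works. So an idle machine has $x\ge\theta$. We check that its fee is $\theta/q$. If $q<k$, then $v_q>R(q+1)$ and $b_{(k)}\ge v_{k-1}>Rk$, so the fee is $R=\theta/q$. If $q=k$, then $\theta\le b_{(k)}\le v_k$, so the fee is $\min\{Rk,b_{(k)}\}/k=\theta/q$. The machine thus always gets the better of two fixed options, unpaid work $1/q$ or the fee $\theta/q$.
\end{proof}

\begin{lemma}\label{lem:mix}
For each $k$ there is a scheme $F^k$ with nonpositive payments in which every loss is at most $2\Lambda\mu_k^{1-\eta}$, and the machines of rank at most $k$ have total workload at least $(2\mu_k)^{-\eta}\ln2$.
\end{lemma}
\begin{proof}
Define the scheme $G^k=\int_0^\infty Q^{R,k}R^{-1-\eta}\,dR$, and write $G^k_i$ for the loss of machine $i$ in it. The workloads converge because nobody works when $R<\mu_k$. We have $\int_0^\infty\min\{R,z\}R^{-1-\eta}\,dR=\Lambda z^{1-\eta}$, and $\kappa_k(R)$ is nondecreasing in $k$. So Lemma~\ref{lem:share} gives two facts.
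\begin{enumerate}[(i)]
\item $G_i^k\le\Lambda z_k^{1-\eta}$, with equality if the rank of $i$ exceeds $k$.
\item $G_i^k\le G_i^h$ if $h\le k$ and the rank of $i$ is at most $h$.
\end{enumerate}
Let $F^k$ be the minimum of $G^k,2G^1,\dots,2G^{k-1}$, with ties broken in favor of $G^k$. The bound on losses follows from (i).

Let $j=\kappa_k(2\mu_k)$, and let machine $i$ have rank at most $j$. By (ii) and (i),
$$G_i^k\le G_i^j\le\Lambda(2\mu_k)^{1-\eta}\le2\Lambda\mu_k^{1-\eta}.$$
If $h$ is less than the rank of $i$, the last quantity is at most $2G_i^h$ by (i). For the other $h<k$, we have $G_i^k\le2G_i^h$ by (ii). So all machines of rank at most $j$ take $G^k$. For each $R\in[\mu_k,2\mu_k]$, these machines do one unit of work in $Q^{R,k}$. Their total workload is therefore at least $\int_{\mu_k}^{2\mu_k}R^{-1-\eta}\,dR\ge(2\mu_k)^{-\eta}\ln2$.
\end{proof}

It remains to remove the factor $\mu_k^{-\eta}$ from the workload. We rescale by a power of the leader's bid, which requires treating the leader separately.

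\begin{lemma}\label{lem:scale}
For each $k$ there is a scheme $M^k$ in which $b_iw_i\le8\Lambda\mu_k$ for all $i$, and the machines of rank at most $k$ have total workload at least $\ln2$.
\end{lemma}
\begin{proof}
Let $\beta=(2b_{(1)})^\eta$. Since $\mu_k\le b_{(1)}\le m\mu_k$ and $(2m)^\eta=2$, we have $(2\mu_k)^\eta\le\beta\le2\mu_k^\eta$. Multiply the workloads and payments of $F^k$ by $\beta$, and call the result $\beta F^k$. It satisfies \eqref{E}, and the ranks up to $k$ have total workload at least $\ln2$. Its payments are nonpositive, so
\begin{equation}\label{eq:scaled}
b_iw_i\le K_i\le4\Lambda\mu_k\qquad\text{in }\beta F^k.
\end{equation}

In $M^k$, all machines except the leader are treated as in $\beta F^k$. Let $x=b_{(1)}$ and $y=b_{(2)}$. For $0<s\le y$, replace the leader's bid by $s$. Let $\mu(s)$ be the resulting value of $\mu_k$, and let $g(s)$ be the loss of rank $2$ in $\beta F^k$. Put $W(s)=8\Lambda\mu(s)/s$. The leader gets workload $W(x)$ and loss
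$$g(y)-\int_x^yW(s)\,ds.$$
By \eqref{eq:scaled}, $W(x)$ is at least the leader's workload in $\beta F^k$. So both bounds in the lemma hold. Since $\mu(s)$ is the minimum of $s$ and terms that do not depend on $s$, the function $\mu$ is nondecreasing and $W$ is nonincreasing.

\emph{Truthfulness.} Fix the bids of all machines but one, and let $y$ be the least of them. For bids of at least $y$, the factor $\beta$ is constant, so $\beta F^k$ is truthful there. At the bid $y$, the machine's loss in $\beta F^k$ is $g(y)$, because \eqref{E} makes tied machines have equal losses. Its workload in $\beta F^k$ at that bid is at most $W(y)$ by \eqref{eq:scaled}. Hence in $M^k$ its workload is nonincreasing over all bids, and its loss is an indefinite integral of its workload. Lemma~\ref{lem:myerson} gives \eqref{T}.

\emph{Envy-freeness.} Only pairs that include the leader need checking. Number the machines by rank. For $h\ge2$, the loss $\min\{R,y/\kappa_h(R)\}$ of machine $2$ in $Q^{R,h}$ does not depend on $s$. Indeed, if $z_j\le R$ for some $2\le j\le h$, then $\kappa_h(R)$ does not depend on $s$, and otherwise the loss is $R$. Also $G_2^1=\Lambda s^{1-\eta}$. Therefore $g(s)=\min\{\alpha s^\eta,\alpha's\}$ for constants $\alpha\in(0,\infty]$ and $\alpha'>0$. With \eqref{eq:scaled}, this gives
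$$0\le g'(s)\le g(s)/s\le W(s)/2$$
at all but at most one point.

Let $\bar w=4\Lambda\mu(x)/y$. By \eqref{eq:scaled}, $w_j\le\bar w$ for all $j\ge2$. Moreover $W(s)/2\ge\bar w$ on $[x,y]$. Since $K_2-K_1=\int_x^y(W-g')$, we get
$$(y-x)\bar w\le K_2-K_1\le(y-x)W(x).$$
Combining this with \eqref{E} between machines $2$ and $j\ge2$,
\begin{align*}
K_j&\le K_2+(b_j-y)w_2\le K_1+(b_j-x)W(x),\\
K_1&\le K_2-(y-x)w_j\le K_j+(x-b_j)w_j.
\end{align*}
These are the two remaining cases of \eqref{E}.
\end{proof}

\noindent\textit{Proof of Theorem~\ref{thm:pad}.}
Put $l_j=0$ for $j>n$. Let $\lambda_k=l_k$ for $k<m$, let $\lambda_m=\sum_{j\ge m}l_j$, and write $P_k=\lambda_1+\dots+\lambda_k$. We use the scheme $\sum_{k=1}^m3\lambda_kM^k$. In it, the machines of rank at most $k$ have total workload at least $3P_k\ln2\ge2P_k$.

Regard the workloads as capacities, and place the jobs in the order $1,\dots,n$. At the turn of job $j$, let $k=\min\{j,m\}$. The jobs already placed have total length at most $P_k$. So the $k$ fastest machines have free capacity at least $P_k\ge kl_j$ in total, and job $j$ fits on one of them. At the end, fill each machine's free capacity with a dummy job. This realizes the scheme as a mechanism with padding.

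Its makespan is at most $24\Lambda\sum_k\lambda_k\mu_k$. In an optimal schedule, the jobs counted in $P_k$ occupy at most $k$ machines, so $P_k\le\opt\cdot\sum_{j\le k}1/b_{(j)}$. The $\mu_k$ are positive and nonincreasing, so summation by parts gives
$$\sum_k\lambda_k\mu_k~\le~\opt\cdot\sum_k\frac{\mu_k}{b_{(k)}}~\le~\opt\cdot H_m.$$
The ratio is thus at most $24\Lambda H_m\le48H_m\log_2(2m)$. All workloads are at most $24\Lambda L$, so the last statement follows from Lemma~\ref{lem:bounded}. \hfill$\qed$

\section{Open Questions}
With padding, the best ratio of a truthful and envy-free mechanism lies between $(1-o(1))\ln m/\ln\ln m$ and $O(\log^2m)$. We do not know its exact order. Without padding the gap is wider, since our upper bound is $O(\sqrt m)$. Can a polylogarithmic ratio be achieved when the workloads must sum to exactly $L$? It would also be interesting to know whether randomization helps in that case.

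\appendix
\section{Two Machines}\label{app:two}
The bound $2-1/m$ cannot hold for every $m$ under the assumptions of Theorem~\ref{thm:lower}.

\begin{prop}
For two machines, there is a deterministic truthful and envy-free mechanism without padding that minimizes the makespan. On a known bounded interval of bids it can also be made individually rational.
\end{prop}
\begin{proof}
Among the optimal schedules, take one with the least total running time. For $x\ne y$, let $\omega(x,y)$ be the workload of a machine that bids $x$ against $y$. It is shown in~\cite[Appendix C]{fw} that $\omega$ is nonincreasing in $x$ and gives the faster machine at least $L/2$. At equal bids the schedule is a most balanced split, so monotonicity holds there as well.

Give a machine that bids $x$ against $y$ the loss
$$K(x,y)=\frac{Ly}2+\int_y^x\omega(s,y)\,ds.$$
This is truthful by Lemma~\ref{lem:myerson}, and tied machines have equal losses. For $x<y$,
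$$K(y,x)-K(x,y)=\int_x^y\Bigl(\omega(s,x)+\omega(s,y)-\frac L2\Bigr)ds.$$
For $x<s<y$ we have $\omega(y,x)\le\omega(s,x)\le L/2\le\omega(s,y)\le\omega(x,y)$. So the integrand lies between $\omega(y,x)$ and $\omega(x,y)$, which gives \eqref{E} in both directions. The last statement follows from Lemma~\ref{lem:bounded}.
\end{proof}

\end{document}
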